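# ON THE PRICE OF TUNING A NONPARAMETRIC CLASSIFIER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A classifier tuned on its own training data makes more errors than it would if given the best parameters for those data. We call the difference the price of tuning, and ask how small it can be. We treat second-order kernel classifiers in $d$ dimensions, with finitely many tuning parameters and bandwidths of the usual size. The population densities have smoothness $\beta>2$ and cross transversally. We assume that the limiting risk has a nondegenerate minimum or, when $d=1$, that there is one crossing point. If $d\le4\beta-2$, the minimax price is of exact order $n^{-2\beta/(2\beta+1)}$, whatever the dimension. For larger $d$ it is smaller, being $n^{-(d+2)/(d+4)}$ up to an arbitrarily small power of $n$. These rates are attained by a smoothed leave-one-out criterion, which also estimates the error rate with the first-order accuracy of an oracle who knows the Bayes rule. Accurate error-rate estimation and optimal tuning are therefore compatible. We also find the minimax rate for choosing among finitely many arbitrary classifiers using independent validation data.

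KEYWORDS. Bandwidth choice, bootstrap, classification error, cross-validation, decision boundary, kernel methods, minimax rate, oracle inequality.

SHORT TITLE. Price of tuning.

## 1. INTRODUCTION

Estimators of error rate are used both to report the performance of a classifier and to tune it. Ghosh and Hall (2008) argued that an estimator which is good at one task is generally poor at the other. For univariate kernel classifiers they showed that cross-validation estimates risk very accurately, but that its dependence on bandwidth is mostly noise. The smoothed bootstrap is badly biased, yet finds the bandwidth that minimises expected risk.

Their comparison raises two questions. How well can a classifier be tuned, by any method? And must a method that tunes this well be a poor estimator of error rate? The second question depends on the first. Adding a constant to a criterion changes its accuracy without moving its minimiser, so the real difficulty is to find a criterion whose minimiser cannot be improved on.

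We measure tuning by the error rate of the classifier actually obtained, minus the least error rate that any value of the parameters would have given on the same training data. This is the *price of tuning*. We study it for $d$-variate kernel classifiers with bandwidths of size $n^{-1/(d+4)}$. The densities have smoothness $\beta>2$ and cross transversally. For exact rates we also need a nondegeneracy condition, (2.7) below, which for $d=1$ requires a single crossing point.

Under these conditions we establish the following properties. (a) In every neighbourhood of every admissible pair of populations, the worst-case price of any selector is at least of order $n^{-\gamma}$, where

$$\gamma=\max\Big\{\frac{2\beta}{2\beta+1},\ \frac{d+2}{d+4}\Big\}.\tag{1.1}$$

(b) A smoothed form of leave-one-out cross-validation attains this order when $d\le4\beta-2$, and comes within any given power $n^\epsilon$ of it otherwise. No data are set aside for validation. (c) The same criterion estimates error rate with the same leading error term as Ghosh and Hall found for cross-validation, even at its own minimiser. (d) When $d=1$, any selector that converges to a fixed multiple of $n^{-1/5}$, as the smoothed bootstrap is designed to do, pays a price as large as the whole regret. The price paid by our selector is of smaller order. (e) For finitely many arbitrary classifiers and independent validation data, smoothing replaces the usual remainder $n^{-2/3}$ in oracle inequalities by $n^{-2\beta/(2\beta+1)}$, which is optimal. Here $\beta>1$ suffices and nondegeneracy is not needed.

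Thus the price does not grow with dimension, although the regret does. Our results are asymptotic, and they compare classifiers within a given family. We do not determine the price paid by unsmoothed leave-one-out cross-validation.

First-order theory for tuning classifiers was developed by Hall and Kang (2005) and Hall, Park and Samworth (2008). Samworth and Wand (2010) gave a convergence rate for a plug-in bandwidth in the related problem of level-set estimation. Celisse and Mary-Huard (2018) bounded the error of cross-validated risk estimators. Limits to the accuracy of bandwidth choice are well understood in density estimation; see Hall and Marron (1991), Fan and Marron (1992) and, for a data-dependent target like ours, Hall and Johnstone (1992). We know of no corresponding theory for classifiers. Under a margin condition alone, the benchmark for combining or selecting classifiers is that of Lecué (2007), whose remainder in our setting is $n^{-2/3}$. A remainder of that type also appears in the recent bandwidth selector of Zhang, Peng and Yang (2026).

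Several of our ingredients have precedents. Smoothed error counts go back to Glick (1978). Our criterion is a version of the bolstered leave-one-out estimator of Braga-Neto and Dougherty (2004), with a high-order kernel and a particular bandwidth. Its name is borrowed from Hall, Marron and Park (1992). For linear rules, Horowitz (1992, 1993) showed that smoothing improves the cube-root rate of Kim and Pollard (1990) to an optimal univariate nonparametric rate. Chen and Gao (2026) obtained that rate for integrals over hypersurfaces. In our problem the hypersurfaces are nonparametric estimates computed from the same data that are used to judge them, and their randomness produces the second exponent in (1.1). Property (c) uses the plug-in phenomenon studied by Bickel and Ritov (2003) and Giné and Nickl (2008).

## 2. MAIN RESULTS

*2.1. Error rates, the price of tuning, and the criterion.* Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^d$, with densities $f$ and $g$. The prior probabilities are $p\in(0,1)$ and $q=1-p$. The Bayes rule assigns $x$ to $F$ when $\Delta=pf-qg$ is positive at $x$.

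List the data as $Z_1,\ldots,Z_N$, where $N=m+n$ and the $X$'s come first. Let the tuning parameter $u$ range over a compact cube $U\subset\mathbb R^k$, and let $K_F(\cdot\,;u)$ and $K_G(\cdot\,;u)$ be kernels. Define $(w_i,K_i,f_i)$ to be $(p/m,K_F,f)$ for $i\le m$ and $(-q/n,K_G,g)$ for $i>m$. Put

$$h=n^{-1/(d+4)},\qquad \widehat\Delta(x;u)=h^{-d}\sum_{i=1}^Nw_i\,K_i\Big(\frac{x-Z_i}{h};u\Big).\tag{2.1}$$

Examples are a common bandwidth $hu$, the two bandwidths $hu_1$ and $hu_2$ used by Ghosh and Hall, and bandwidth matrices.

Errors at $x$ are given weight $\omega(x)$. Conditional on the data, the kernel classifier has error rate

$$\mathrm{emperr}(u)=p\int I\{\widehat\Delta(x;u)\le0\}\,f\omega\,dx+q\int I\{\widehat\Delta(x;u)>0\}\,g\omega\,dx.$$

Write $\mathrm{err}(u)$ for its expectation, $\mathrm{err}_0$ for the error rate of the Bayes rule, and $\mathcal E(u)=\mathrm{emperr}(u)-\mathrm{err}_0$ for the regret. A selector is any $U$-valued statistic $\hat u$, and

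$$\mathrm{price}(\hat u)=\mathrm{emperr}(\hat u)-\inf_{u\in U}\mathrm{emperr}(u).$$

Let $L$ be a symmetric $C^\infty$ function supported in the unit ball, with $\int L=1$. We take it to be of order $r$, meaning that $\int z^\nu L(z)\,dz=0$ for $1\le|\nu|<r$. Put $L_b(z)=b^{-d}L(z/b)$. Let $\widehat\Delta_{-i}$ be (2.1) with the $i$th term deleted and the other weights unchanged. Our criterion is

$$\begin{aligned}\mathrm{SCV}(u)={}&\frac pm\sum_{i\le m}\int I\{\widehat\Delta_{-i}(x;u)\le0\}\,L_b(x-Z_i)\,\omega(x)\,dx\\&+\frac qn\sum_{i>m}\int I\{\widehat\Delta_{-i}(x;u)>0\}\,L_b(x-Z_i)\,\omega(x)\,dx.\end{aligned}\tag{2.2}$$

Ordinary cross-validation corresponds to $b=0$. Let $\hat u_b$ be a selector that minimises SCV to within $n^{-1}$.

*2.2. Summary of the reasons for the two exponents.* Changing $u$ moves the estimated decision boundary at a speed of order $h^2$. The gradient of emperr is therefore an integral of $\Delta$ over that boundary, with a weight of size $h^2$. Integration averages over $d-1$ directions, so only the direction across the boundary needs smoothing. The gradient can thus be estimated with error $h^2\{b^\beta+(nb)^{-1/2}\}$. Since emperr has curvature of size $h^4$, the price is $b^{2\beta}+(nb)^{-1}$. This gives the first exponent in (1.1).

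The estimated boundary also fluctuates randomly, with amplitude $h^2$. Features of $\Delta$ on finer scales average out, and have almost no influence on the best $u$. We may therefore raise $b$ almost to $h^2$ without incurring bias. The price is then about $(nh^2)^{-1}$, which gives the second exponent.

*2.3. Details of the upper and lower bounds.* Let $\|\cdot\|_\beta$ denote the Hölder norm of order $\beta$ on $\mathbb R^d$. Our conditions on the populations and kernels are:

$$\begin{aligned}&\|f\|_\beta+\|g\|_\beta<\infty;\ \ n/m\to\rho\in(0,\infty);\ \ \omega\text{ is nonnegative, }C^\infty\text{ and compactly}\\&\text{supported; }\nabla\Delta\ne0\text{ on }\mathcal S=\{x\in\operatorname{supp}\omega:\Delta(x)=0\};\ \ \omega>0\text{ somewhere on }\mathcal S;\end{aligned}\tag{2.3}$$

$$\begin{aligned}&\beta>2;\ \ K_F\text{ and }K_G\text{ are }C^\infty\text{ in }(z,u),\text{ and as functions of }z\text{ are}\\&\text{symmetric probability densities supported in a fixed ball.}\end{aligned}\tag{2.4}$$

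Ghosh and Hall count errors on a compact set $\mathcal I$ whose crossing points lie in its interior. To cover that case, take $\omega$ supported in $\mathcal I$ and equal to 1 near those points. With probability tending to one the classifier agrees with the Bayes rule on the rest of $\mathcal I$, so the price is unchanged.

The limiting bias and variance of $h^{-2}\widehat\Delta$, and the limiting regret, are

$$\begin{aligned}\mu(x,u)&=\tfrac12\int z^{\rm T}\big\{p\,\nabla^2f(x)\,K_F(z;u)-q\,\nabla^2g(x)\,K_G(z;u)\big\}z\,dz,\\ s^2(x,u)&=p^2\rho f(x)\int K_F(z;u)^2dz+q^2g(x)\int K_G(z;u)^2dz,\end{aligned}\tag{2.5}$$

$$\tau(u)=\frac12\int_{\mathcal S}\frac{\mu(x,u)^2+s^2(x,u)}{|\nabla\Delta(x)|}\,\omega(x)\,dS(x).\tag{2.6}$$

The nondegeneracy condition is:

$$\begin{aligned}&\text{if }d\ge2\text{, then }\tau\text{ has a unique minimiser }u_0\text{, which is interior to }U\text{, }\nabla^2\tau(u_0)\text{ is}\\&\text{positive definite, and }\omega\,\nabla_u\mu(\cdot,u_0)\text{ is not identically zero on }\mathcal S;\\&\text{if }d=1\text{, then }\mathcal S\text{ is a single point and the pair }(K_F,K_G)\text{ is not constant in }u.\end{aligned}\tag{2.7}$$

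For a common bandwidth and a spherical kernel, $\tau(u)=A_1u^4+A_2u^{-d}$. In that case (2.7) holds for $d\ge2$ if $U$ is wide enough and the Laplacian of $\Delta$ is nonzero at some point of $\mathcal S$ where $\omega>0$.

Fix a pair $(f_0,g_0)$ satisfying the conditions of the theorem in question. Let $\mathcal N$ be the set of pairs of densities with $\|f-f_0\|_\beta+\|g-g_0\|_\beta\le\varrho$, where $\varrho>0$ is any sufficiently small constant. All $O_p$ and $o_p$ bounds below are uniform over $\mathcal N$. We use the following choices of $b$ and $r$:

$$\begin{aligned}&b=n^{-1/(2\beta+1)},\quad r\ge\beta+1,&&\text{if }d\le4\beta-2;\\&b=h^{2+\eta},\quad0<\eta<1/(k+2),\quad r\ge(d+4)/\eta,&&\text{if }d>4\beta-2.\end{aligned}\tag{2.8}$$

**Theorem 2.1.** *Assume* (2.3), (2.4), (2.7) *and* (2.8). *Then*

$$\mathrm{price}(\hat u_b)=\begin{cases}O_p(n^{-\gamma})&\text{if }d\le4\beta-2,\\O_p\big(n^{-\gamma}h^{-(2k+3)\eta}\big)&\text{if }d>4\beta-2.\end{cases}$$

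*Without* (2.7) *it remains true that* $\mathrm{price}(\hat u_b)=o_p(h^4)$.

**Theorem 2.2.** *Assume* (2.3), (2.4) *and* (2.7). *There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat u}\ \sup_{(f,g)\in\mathcal N}P\{\mathrm{price}(\hat u)\ge cn^{-\gamma}\}>0,$$

*where the infimum is over all selectors.*

Since $\eta$ may be arbitrarily small, $\gamma$ is the minimax exponent in every dimension. For $d\le4\beta-2$, which includes all $d\le6$, the bounds agree up to constants. For example, if $\beta=3$ the price is $n^{-6/7}$ throughout $1\le d\le10$, while the expected regret deteriorates from $n^{-4/5}$ to $n^{-2/7}$.

*2.4. Properties of* SCV *as an estimator of error rate.* An oracle who knew the Bayes rule would estimate its error rate by

$$\hat e_0=\frac pm\sum_{i=1}^m\omega(X_i)\,I\{\Delta(X_i)\le0\}+\frac qn\sum_{j=1}^n\omega(Y_j)\,I\{\Delta(Y_j)>0\}.$$

This is the nonparametric maximum likelihood estimator that Ghosh and Hall identified as the leading term of cross-validation.

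**Theorem 2.3.** *Assume* (2.3), (2.4) *and* (2.8). *Then*

$$\sup_{u\in U}\big|\mathrm{SCV}(u)-\mathrm{emperr}(u)-(\hat e_0-\mathrm{err}_0)\big|=o_p(n^{-1/2}).$$

*Moreover, $\mathrm{emperr}(u)-\mathrm{err}(u)=o_p(n^{-1/2})$ for each fixed $u$.*

The same $b$ and $L$ serve in Theorems 2.1 and 2.3. In particular, $\mathrm{SCV}(\hat u_b)$ is a root-$n$ consistent, asymptotically normal estimator of the error rate of the tuned classifier, with no first-order optimism due to selection.

*2.5. The bootstrap, and unknown smoothness.* When $d=1$ and $\tau$ has a unique minimiser, Theorem 2.3 of Ghosh and Hall (2008) implies that their smoothed bootstrap selector converges in probability to that minimiser. Part (i) below therefore applies to it.

**Theorem 2.4.** *Assume* (2.3), (2.4) *and* (2.7).

(i) *Let $d=1$, and suppose that under $(f_0,g_0)$ the selector $\hat u$ converges in probability to a constant. Then, for some $c>0$, $\liminf P\{\mathrm{price}(\hat u)\ge cn^{-4/5}\}>0$ under $(f_0,g_0)$.*

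(ii) *Let $d\ge2$, $\bar\beta>2$ and $\epsilon>0$. There is a selector, not depending on $\beta$, whose price is $O_p(n^{-\gamma+\epsilon})$ for each $\beta\in(2,\bar\beta]$.*

## 3. ARBITRARY CLASSIFIERS

The first exponent in (1.1) is not special to kernel rules. Identify a classifier with the measurable set $\mathcal R$ that it assigns to $F$, and write $\mathcal E(\mathcal R)$ for its regret. Let $\mathcal R_1,\ldots,\mathcal R_M$ be fixed. They may have been trained in any way on other data, so that $Z_1,\ldots,Z_N$ now serve only for validation. Put

$$\widetilde\Delta(x)=\sum_{i=1}^Nw_i\,L_b(x-Z_i),$$

and let $\widehat{\mathcal R}$ be the candidate that maximises $\int_{\mathcal R}\omega\widetilde\Delta$. This amounts to minimising (2.2), with no observation needing to be left out.

**Theorem 3.1.** *Assume* (2.3) *with $\beta>1$. Let $M\ge2$, $\log M\le n$, $r\ge\beta$ and $b=(n^{-1}\log M)^{1/(2\beta+1)}$. For all large $n$ and every list of $M$ classifiers,*

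$$\sup_{(f,g)\in\mathcal N}E\Big\{\mathcal E(\widehat{\mathcal R})^{1/2}-\min_j\mathcal E(\mathcal R_j)^{1/2}\Big\}^2\le C\Big(\frac{\log M}n\Big)^{2\beta/(2\beta+1)}.\tag{3.1}$$

*If also $\log M\le n^{(d-1)/(2\beta+d)}$, there is a list for which every method of selection makes the left-hand side at least $c\,(n^{-1}\log M)^{2\beta/(2\beta+1)}$. The constants $c,C>0$ do not depend on $n$, $M$ or the list.*

The ordinary error count does not satisfy (3.1), however smooth the densities. Take as candidates the Bayes rule and the rule obtained by displacing a patch of its boundary by $n^{-1/3}$. The difference of their validation error rates is asymptotically normal, with mean and standard deviation both of size $n^{-2/3}$. A regret of that size is therefore incurred with probability bounded away from zero.

For $d\ge2$ and polynomially many candidates, the bound (3.1) is negligible compared with the usual nonparametric regret $n^{-2\beta/(2\beta+d)}$. The remainder $n^{-2/3}$ is negligible only when $d>\beta$.

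## 4. TECHNICAL ARGUMENTS

*4.1. Preliminary arguments.* Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants, not depending on $n$, $b$, $u$ or $(f,g)\in\mathcal N$, and $\partial^\alpha$ denotes differentiation in $u$.

We use the Sobolev inequalities on a $k$-dimensional cube,

$$\sup|\phi|\le C\sum_{|\alpha|\le k}\int|\partial^\alpha\phi|,\qquad\sup|\phi|^a\le C\int(|\phi|^a+|\nabla\phi|^a)\quad(a>k).\tag{4.1}$$

We also use the Efron–Stein inequality: $\operatorname{var}\Psi\le\sum_jE(\Psi-\Psi_j)^2$ whenever $\Psi_j$ does not depend on $Z_j$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

Both densities are positive on $\mathcal S$. Otherwise both would vanish at a point of $\mathcal S$, as would their gradients, contradicting (2.3). We may therefore cover $\mathcal S$ by the interiors of finitely many boxes $Q$, each with orthonormal coordinates $x=(v,t)\in\mathbb R^{d-1}\times\mathbb R$, such that $f,g,\partial_t\Delta\ge c$ on $Q$, $\Delta\le-c$ on its bottom face, and $\Delta\ge c$ on its top face.

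Write $\omega=\omega_0+\sum_Q\omega_Q$, where all terms are nonnegative and $C^\infty$, $\omega_Q$ is supported inside $Q$, and $|\Delta|\ge c$ on the support of $\omega_0$. The same boxes serve throughout $\mathcal N$. In each box let $y(v)$ be the zero of $\Delta(v,\cdot)$, and put $x_v=(v,y(v))$. Unless a box is specified, $\int dv$ includes summation over boxes. When $d=1$ it denotes that summation alone.

Assume (2.4) until section 4.7. For a set $A$ of at most two indices, let $\widehat\Delta_A$ be (2.1) with those terms deleted. We omit the subscript when $A$ is empty. Define

$$D_A(x,u)=h^{-2}|\widehat\Delta_A-\Delta|+h^{-1}|\nabla_x(\widehat\Delta_A-\Delta)|+\sum h^{|\nu|-2}\,|\partial^\alpha\partial_x^\nu\widehat\Delta_A|,$$

where the sum is over $|\alpha|+|\nu|\le k+2$ such that $|\alpha|\ge1$ or $|\nu|\ge2$. Let $W_A(v)$ be 1 plus the supremum of $D_A$ over $|x-x_v|\le h$ and $u\in U$. Define $\bar W_A$ likewise, with $x$ ranging over a fixed compact neighbourhood of the boxes and of $\operatorname{supp}\omega$.

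Each normalised quantity inside an absolute value in $D$ has bounded mean. This follows from Taylor's theorem, since the kernels $\partial^\alpha\partial_z^\nu K_i$ occurring in the sum annihilate affine functions. The centred quantities, and their derivatives in $(x/h,u)$, are sums of independent terms bounded by $Ch^2$, with total variance at most $Cnh^{d+4}=C$. Bernstein's inequality, together with (4.1) in the variables $(x/h,u)$, gives for each $a\ge1$

$$\sup_vE\{W(v)^a\}\le C_a,\qquad E(\bar W^a)\le C_ah^{-d}.\tag{4.2}$$

As $a$ is arbitrary, each moment of $\bar W$ is $O(h^{-\epsilon})$ for every $\epsilon>0$.

Since $|D_A-D|\le Ch^2$, the variables $W_A$ and $W$ agree within a factor of 2. Put $\mathcal G_A=\{\bar W_A\le h^{-1/2}\}$, and let $\mathcal G_*$ be the intersection of all these events. Then $P(\mathcal G_*)=1-O(n^{-C})$ for every $C$.

Let $I_j(v)$ indicate that $|Z_j-x_v|\le C_0h$, where $C_0-1$ is the radius of the kernels' support. As $W_{\{j\}}$ is independent of $Z_j$, and $\int I_j\,dv\le Ch^{d-1}$, we have

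$$E(W^aI_j)\le C_ah^d,\qquad\sum_jE\Big(\int W^aI_j\,dv\Big)^2\le C_a\,nh^{2d-1}=C_ah^{d-5}.\tag{4.3}$$

On $\mathcal G_A$, the function $\widehat\Delta_A$ has the sign of $\Delta$ on $\operatorname{supp}\omega_0$. In each box it is increasing in $t$, with a single zero $T_A(v;u)$. Put $\xi(x,u)=h^{-2}\widehat\Delta(x;u)$.

**Lemma 4.1.** *For $|\alpha|\le k+1$, the first bound below holds on $\mathcal G_A$ and the others hold on $\mathcal G_*$:*

$$|\partial^\alpha(T_A-y)|\le Ch^2W^C,\qquad|\partial^\alpha(T_A-T_{A\cup\{j\}})|\le Ch^4W^CI_j\quad(|A|\le1),\tag{4.4}$$

$$\big\|h^{-2}(T-y)+\xi(x_v,\cdot)/\partial_t\Delta(x_v)\big\|_{C^2(U)}\le ChW^C.\tag{4.5}$$

*Proof.* We have $c|T_A-y|\le|\Delta-\widehat\Delta_A|(v,T_A)\le h^{3/2}$. Hence $|T_A-y|\le h$, and the same inequality then gives $|T_A-y|\le Ch^2W$.

Put $H_A(\sigma,u)=h^{-2}\widehat\Delta_A(v,y+h^2\sigma;u)$ for $|\sigma|\le h^{-1}$. Its zero is $\sigma_A=h^{-2}(T_A-y)$. We have $\partial_\sigma H_A\ge c$, and all derivatives of $H_A$ of orders 1 to $k+2$ are bounded by $CW$. Derivatives of $\sigma_A$ are polynomials in these and in $1/\partial_\sigma H_A$. This proves the first bound.

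Next, $H_A=H_{A\cup\{j\}}+h^2\Gamma_j$, where $\Gamma_j$ and its derivatives are bounded, and $\Gamma_j$ vanishes unless $I_j=1$. Apply the same argument to $H_{A\cup\{j\}}+\lambda\Gamma_j$, treating $\lambda$ as an additional parameter. Integrating over $0\le\lambda\le h^2$ gives the second bound.

Finally, with $\sigma=\sigma_\emptyset(u)$,

$$\xi(x_v,u)+\sigma\,\partial_t\Delta(x_v)=-\sigma\int_0^1\{\partial_\sigma H(\theta\sigma,u)-\partial_t\Delta(x_v)\}\,d\theta.$$

For $|\sigma|\le CW$, the function $\partial_\sigma H-\partial_t\Delta(x_v)$ and its first two derivatives are bounded by $ChW$. This yields (4.5). ∎

Define

$$J_A(u;\phi)=\int I\{\widehat\Delta_A(x;u)>0\}\,\phi\,\omega\,dx,\qquad[\phi]_l=\sum_{j=0}^lh^{2j}|\partial_t^j\phi|.$$

On $\mathcal G_A$ the part of $J_A$ that depends on $u$ is $-\int dv\int_y^{T_A}\omega_Q\phi\,dt$. By the chain rule and (4.4),

$$|\partial^\alpha J_A(u;\phi)|\le Ch^2\int W^C\,[\phi]_{|\alpha|-1}(v,T_A)\,dv,\qquad1\le|\alpha|\le k+1.\tag{4.6}$$

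On $\mathcal G_*$, put $T^\theta=\theta T_A+(1-\theta)T_{A\cup\{j\}}$. Then $J_{A\cup\{j\}}-J_A=\int(T_A-T_{A\cup\{j\}})\int_0^1(\omega_Q\phi)(v,T^\theta)\,d\theta\,dv$. Hence, for $0\le|\alpha|\le k+1$,

$$|\partial^\alpha(J_A-J_{A\cup\{j\}})(u;\phi)|\le Ch^4\int_0^1\!\!\int W^CI_j\,[\phi]_{|\alpha|}(v,T^\theta)\,dv\,d\theta.\tag{4.7}$$

In moment calculations we multiply derivatives of $J_A$ by $I(\mathcal G_A)$. For the functions $\phi$ used below, the products are bounded by a power of $n$, so the complement of $\mathcal G_*$ contributes negligibly. Statements about derivatives in probability refer to $\mathcal G_*$.

**Lemma 4.2.** *In the norm of $C^2(U)$,*

$$h^{-4}\mathcal E(u)=\frac12\int_{\mathcal S}\frac{\xi(x,u)^2}{|\nabla\Delta|}\,\omega\,dS+O_p(h).\tag{4.8}$$

*If $d\ge2$, the right-hand side equals $\tau+o_p(1)$, and $\int\phi(v)\{\xi(x_v,u)-\mu(x_v,u)\}\,dv=o_p(1)$ for bounded nonrandom $\phi$, both in $C^2(U)$. If $d\ge2$ and* (2.7) *holds, then with probability tending to one* emperr *has a unique, interior minimiser $\tilde u$, and for all $u\in U$,*

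$$ch^4|u-\tilde u|^2\le\mathrm{price}(u)\le Ch^4|u-\tilde u|^2,\qquad|\nabla^2\mathrm{emperr}(u)|\le Ch^4.\tag{4.9}$$

*Proof.* On $\mathcal G_*$ we have $h^{-4}\mathcal E=\int\Phi_v\{h^{-2}(T-y)\}\,dv$, where $\Phi_v(\sigma)=h^{-4}\int_y^{y+h^2\sigma}\omega_Q\Delta\,dt$. Here $\Phi_v(0)=\Phi_v'(0)=0$ and $\Phi_v''(\sigma)=(\omega_Q\partial_t\Delta)(x_v)+O(h^2|\sigma|)$. Since $dv/\partial_t\Delta=dS/|\nabla\Delta|$, (4.8) follows from (4.2) and (4.5).

Taylor expansion shows that $E\xi\to\mu$ and $\operatorname{var}\xi\to s^2$ at the points $x_v$, uniformly and together with their $u$-derivatives. Now differentiate either of the two integrals in the lemma at most $k+2$ times. Deleting $Z_j$ changes the result by at most $Ch^2\int WI_j\,dv$. By the Efron–Stein inequality and (4.3), its variance is $O(h^{d-1})$. For $d\ge2$, (4.1) gives the asserted convergence.

Under (2.7), every function sufficiently close in $C^2(U)$ to the $\tau$ of $(f_0,g_0)$ has a unique, interior minimiser and satisfies two-sided quadratic bounds about it. Since $\tau$ depends continuously on $(f,g)$, (4.9) follows for small $\varrho$. ∎

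*4.2. Decomposition of the criterion.* Let $h^3\le b\le1$, and put $\Lambda=1+h^2/b$. Since $\mathrm{emperr}(u)=p\int\omega f-J(u;\Delta)$ and $\sum_iw_if_i=\Delta$,

$$\mathrm{SCV}(u)-\mathrm{emperr}(u)=V_0-V(u)-B(u)+R(u),\tag{4.10}$$

where

$$\begin{aligned}V_0&=\frac pm\sum_{i\le m}(L_b*\omega)(X_i)-p\int\omega f,&V(u)&=\sum_iw_i\,J_{\{i\}}\big(u;L_b(\cdot-Z_i)-L_b*f_i\big),\\B(u)&=J(u;L_b*\Delta-\Delta),&R(u)&=\sum_iw_i\,(J-J_{\{i\}})(u;L_b*f_i).\end{aligned}$$

By (4.3) and (4.7), $\sup_u|R(u)|=O_p(h^{d+4})=O_p(n^{-1})$.

**Lemma 4.3.** $\ \sup_u|\nabla V(u)|=O_p\{\Lambda^{k+1}h^2(nb)^{-1/2}\}$.

*Proof.* We begin with a leave-two-out calculation, in the manner of Rogers and Wagner (1978). Let $\psi_A$ be random functions, with $\psi_A$ not depending on the data indexed by $A$. Put $\zeta_i=\psi_{\{i\}}(Z_i)-\int\psi_{\{i\}}f_i$, and define $\zeta_i^j$ in the same way using $\psi_{\{i,j\}}$.

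For $i\ne j$, integration over $Z_i$ or $Z_j$ shows that $\zeta_i^j\zeta_j$, $\zeta_i\zeta_j^i$ and $\zeta_i^j\zeta_j^i$ have mean zero. Thus $E(\zeta_i\zeta_j)=E\{(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i)\}$. Since the densities are bounded,

$$E\Big(\sum_iw_i\zeta_i\Big)^2\le\frac Cn\max_iE\int\psi_{\{i\}}^2+C\max_{i\ne j}E\int(\psi_{\{i\}}-\psi_{\{i,j\}})^2.\tag{4.11}$$

Take $\psi_A(z)=I(\mathcal G_A)\,\partial^\alpha J_A(u;L_b(\cdot-z))$, with $1\le|\alpha|\le k+1$. Then $\sum_iw_i\zeta_i=\partial^\alpha V(u)$ on $\mathcal G_*$. We have

$$[L_b(\cdot-z)]_l(x)\le C\Lambda^lb^{-d}I(|x-z|\le b).$$

For any functions $a(v)$ and $t(v)$, the Cauchy–Schwarz inequality gives

$$\int\Big[b^{-d}\int a(v)\,I\{|(v,t(v))-z|\le b\}\,dv\Big]^2dz\le\frac Cb\int a(v)^2\,dv,$$

because the inner integral extends over a set of measure at most $Cb^{d-1}$. Combining this with (4.2), (4.3), (4.6) and (4.7), we obtain

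$$E\int\psi_{\{i\}}^2\le C\Lambda^{2|\alpha|}\frac{h^4}b,\qquad E\int(\psi_{\{i\}}-\psi_{\{i,j\}})^2\le C\Lambda^{2|\alpha|}\frac{h^{d+8}}b=C\Lambda^{2|\alpha|}\frac{h^4}{nb}.\tag{4.12}$$

The lemma follows from (4.11) and the first inequality in (4.1), applied to the components of $\nabla V$. ∎

The next lemma says that the probability of assignment to $F$ varies smoothly on the scale $h^2$, regardless of how few derivatives the densities have beyond the second.

**Lemma 4.4.** *For each $r$ and $u$ there is a function $\Pi_u$, supported in $\operatorname{supp}\omega$, such that*

$$\big|\omega(x)P\{\widehat\Delta(x;u)>0\}-\Pi_u(x)\big|\le C/n,\qquad|\partial_x^\nu\Pi_u|\le Ch^{-2|\nu|}\quad(|\nu|\le r).$$

*Proof.* For the part involving $\omega_0$, use the smooth function $\omega_0I(\Delta>0)$. For $x$ in a box write $\xi(x,u)=\sum_i\xi_i$, where $\xi_i=nw_ih^2K_i\{(x-Z_i)/h;u\}$.

By compactness of $U$, each $K_i(\cdot\,;u)$ has a partial derivative bounded away from zero on some cube of fixed size. The density of $(x-Z_i)/h$ is at least $ch^d$ there. A change of variable shows that the law of $\xi_i$ dominates $ch^d$ times the uniform law on an interval of length $ch^2$. This has two consequences.

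First, except with probability $\exp(-ch^{-4})$, at least one $\xi_i$ is drawn from its uniform component. So $P(|\xi|\le a)\le Cah^{-2}+\exp(-ch^{-4})$. If $\mathsf N$ is an independent standard normal variable, it follows that $P_u(x)=P(\xi+n^{-2}\mathsf N>0)$ is within $C/n$ of $P(\xi>0)$.

Second, the characteristic function $\chi_i(\theta,x)$ of $\xi_i$ satisfies $|\chi_i|\le1-ch^d\min(1,h^4\theta^2)$. A product of at least $N-r$ of these functions is therefore bounded by $\exp\{-c\min(h^{-4},\theta^2)\}$.

For $1\le|\nu|\le r$, direct differentiation gives

$$|\partial_x^\nu E\xi_i|\le Cn^{-1}h^{-1-|\nu|},\qquad\big|\partial_x^\nu E(e^{\mathrm i\theta\xi_i}-1-\mathrm i\theta\xi_i)\big|\le Ch^{d+4-|\nu|}\theta^2(1+|\theta|)^{|\nu|}.$$

Hence $|\partial_x^\nu\chi_i|\le Cn^{-1}h^{-2|\nu|}|\theta|(1+|\theta|)^{|\nu|+1}$. In Leibniz's formula there are $O(n^l)$ terms in which exactly $l$ factors are differentiated, so

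$$\Big|\partial_x^\nu\prod_i\chi_i\Big|\le Ch^{-2|\nu|}\,|\theta|\,(1+|\theta|)^{3r}\exp\{-c\min(h^{-4},\theta^2)\}.$$

Differentiating the inversion formula

$$P_u(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Big\{\prod_i\chi_i(\theta,x)\Big\}\exp\{-\theta^2/(2n^4)\}\,\frac{d\theta}\theta$$

now gives $|\partial_x^\nu P_u|\le Ch^{-2|\nu|}$. Take $\Pi_u=\omega_0I(\Delta>0)+\sum_Q\omega_QP_u$. ∎

**Lemma 4.5.** (i) *If $r\ge\beta$ then $\sup_u|\nabla B(u)|=O_p(h^2b^\beta)$.*

(ii) *If $b=h^{2+\eta}$, $0<\eta<1$ and $r\ge(d+4)/\eta$, then on $\mathcal G_*$ we have $B=B^\circ+O(n^{-1})$ uniformly in $u$, where $\|B^\circ\|_{C^1(U)}=O_p(h^2n^{-1/2})$.*

*Proof.* Put $e=L_b*\Delta-\Delta$. Part (i) follows from (4.6), since $|e|\le Cb^\beta$.

For (ii), Lemma 4.4 and the symmetry of $L$ give

$$EB(u)=\int(L_b*\Pi_u-\Pi_u)\,\Delta+O(n^{-1})=O\{(b/h^2)^r+n^{-1}\}=O(n^{-1}).$$

It therefore suffices to bound $B^\circ=I(\mathcal G_\emptyset)B-E\{I(\mathcal G_\emptyset)B\}$.

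Let $|\alpha|\le2$, $\Psi=I(\mathcal G_\emptyset)\partial^\alpha J(u;e)$ and $\Psi_j=I(\mathcal G_{\{j\}})\partial^\alpha J_{\{j\}}(u;e)$. We have $[e]_2\le C(b^2+h^2b+h^4)\le Ch^4$. So (4.7) gives $|\Psi-\Psi_j|\le Ch^{d+7}\bar W^C$ on $\mathcal G_*$, and the $L^a$ norm of $\Psi-\Psi_j$ is $O(h^{d+6})$ for each $a\ge2$.

The $j$th difference in the Doob martingale of $\Psi$ has at most twice this norm. By the Burkholder and Minkowski inequalities, $\partial^\alpha B^\circ(u)=\Psi-E\Psi$ has $L^a$ norm $O(n^{1/2}h^{d+6})=O(h^2n^{-1/2})$. Now take $a>k$ and apply the second inequality in (4.1) to $B^\circ$ and its gradient. ∎

*4.3. Proof of Theorem 2.1.* Put $\delta=\Lambda^{k+1}(nb)^{-1/2}+b^\beta$, omitting the term $b^\beta$ when Lemma 4.5(ii) applies. Under (2.8), $\delta^2$ is of the order stated in the theorem. By (4.10) and Lemmas 4.3 and 4.5, simultaneously for all $u\in U$,

$$\mathrm{emperr}(\hat u_b)-\mathrm{emperr}(u)\le O_p(h^2\delta)\,|\hat u_b-u|+O_p(n^{-1}).\tag{4.13}$$

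Since $\delta=o(h^2)$ under (2.8), this proves the last assertion of the theorem.

If $d\ge2$ and (2.7) holds, take $u=\tilde u$ and use (4.9) to obtain

$$\mathrm{price}(\hat u_b)\le O_p(\delta)\,\mathrm{price}(\hat u_b)^{1/2}+O_p(\delta^2).\tag{4.14}$$

Therefore $\mathrm{price}(\hat u_b)=O_p(\delta^2)$.

Now let $d=1$, with single crossing point $y$, and note that $b\ge h$. By (4.3) and (4.7), replacing every $\widehat\Delta_{-i}$ in (2.2) by $\widehat\Delta$ changes SCV by $O_p(h^5/b)=O_p(\delta^2)$, uniformly in $u$. Apart from this remainder and a term not depending on $u$,

$$\mathrm{SCV}(u)-\mathrm{emperr}(u)=\int_y^{T(u)}\omega\,(\widetilde\Delta-\Delta)\,dt.$$

The usual bias and variance bounds, with (4.1) in the variable $t/b$, show that $\sup_{|t-y|\le b}|\widetilde\Delta-\Delta|=O_p(\delta)$. Hence, if $\tilde u$ minimises emperr,

$$\mathrm{price}(\hat u_b)\le O_p(\delta)\,|T(\hat u_b)-T(\tilde u)|+O_p(\delta^2).$$

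The regret $\int_y^T\omega\Delta$ is strongly convex in $T$ near $y$, and $T(U)$ is an interval. Consequently $\mathrm{price}(u)\ge c|T(u)-T(\tilde u)|^2$, and (4.14) holds again. ∎

*4.4. Proof of Theorem 2.2.* We construct two populations that are hard to distinguish but which, on the same data, call for different tuning parameters. The notation of section 4.1 refers here to $(f_0,g_0)$.

Put $b_*=\max\{n^{-1/(2\beta+1)},h^2\}$, so that $(nb_*)^{-1}=n^{-\gamma}$. Let $\vartheta$ be a $C^\infty$ function supported in $[-1,1]$, equal to 1 on $[-\frac12,\frac12]$, with integral zero. In one box define

$$\kappa(v,t)=\delta\,\phi(v)\,\vartheta\Big(\frac{t-y(v)}{\lambda b_*}\Big),\qquad\delta=\epsilon\,(nb_*)^{-1/2},$$

where $\lambda\ge1$ and $\epsilon>0$ are constants.

If $d=1$, take $\phi=\lambda=1$. If $d\ge2$, use (2.7) to choose the box, a unit vector $a\in\mathbb R^k$, and a nonzero smooth function $\phi\ge0$ supported inside the base of the box, such that $\omega(x_v)\,a^{\rm T}\nabla_u\mu(x_v,u_0)>0$ on the support of $\phi$.

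Put $f_1=f_0+\kappa/p$. Then $\int\kappa=0$. The function $y$ has smoothness $\beta$, so $\|\kappa\|_\beta\le C\delta b_*^{-\beta}\le C\epsilon$. Thus $(f_1,g_0)\in\mathcal N$ for small $\epsilon$. Also

$$m\int(f_1-f_0)^2/f_0\le Cn\delta^2\lambda b_*=C\lambda\epsilon^2.$$

Let $P_0$ and $P_1$ be the laws of the data under the two pairs. Given $\lambda$, their total variation distance can be made as small as we please by choosing $\epsilon$ small. Subscripts 0 and 1 will distinguish quantities computed under the two pairs from the same data. In particular,

$$\mathrm{emperr}_1(u)-\mathrm{emperr}_0(u)=\int\omega\kappa-J(u;\kappa).\tag{4.15}$$

Suppose $d\ge2$. On $\mathcal G_*$ we have $\nabla J(u;\kappa)=-\int(\omega\kappa)(v,T)\,\nabla_uT\,dv$, the integral being over the chosen box. Since $b_*\ge h^2$, Lemma 4.1 gives

$$\bigg|\frac{a^{\rm T}\nabla J(u;\kappa)}{\delta h^2}-\int\frac{\phi(v)\,\omega(x_v)\,a^{\rm T}\nabla_u\xi(x_v,u)}{\partial_t\Delta(x_v)}\,dv\bigg|\le C(h+\lambda^{-1})\int W^Cdv,$$

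with $C$ independent of $\lambda$ and $\epsilon$. By Lemma 4.2, $\tilde u_0\to u_0$ in $P_0$-probability, and at $u=\tilde u_0$ the integral on the left converges in probability to a positive constant. Choose $\lambda$ so large that

$$|\nabla J(\tilde u_0;\kappa)|\ge c\,\delta h^2\tag{4.16}$$

with $P_0$-probability at least $0.9$. Then choose $\epsilon$ so that the total variation distance is at most $0.1$.

Lemma 4.2 applies under both pairs. Hence, with $P_0$-probability at least $0.7$, (4.16) holds and (4.9) holds for both error curves. On that event (4.15) gives $|\nabla\mathrm{emperr}_1(\tilde u_0)|\ge c\delta h^2$, whereas $\nabla\mathrm{emperr}_1(\tilde u_1)=0$. The Hessian bound in (4.9) forces $|\tilde u_0-\tilde u_1|\ge c\delta/h^2$, and therefore

$$\max\{\mathrm{price}_0(u),\mathrm{price}_1(u)\}\ge c\,\delta^2\quad\text{for every }u\in U.\tag{4.17}$$

Suppose $d=1$. Choose $u'$ and $u''$ that give different pairs of kernels. These pairs are not proportional, since all the kernels integrate to 1. So $(\xi(y,u'),\xi(y,u''))$ has a nondegenerate normal limit under $P_0$. By (4.5), the interval $T(U)$ contains $[y-h^2,y+h^2]$ with $P_0$-probability at least some $c_1>0$, which does not depend on $\epsilon$.

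The crossing point $y_1$ of the second pair satisfies $|y_1-y|\asymp\delta=o(h^2)$. On the event just described, both minimum regrets are therefore zero. The two prices are at least $c\{T(u)-y\}^2$ and $c\{T(u)-y_1\}^2$, and (4.17) follows. Choose $\epsilon$ so that the total variation distance is at most $c_1/2$.

In both cases the $P_0$-probability of (4.17) exceeds the total variation distance by a positive constant. For every selector, that constant is a lower bound to

$$P_0\{\mathrm{price}_0(\hat u)\ge c\delta^2\}+P_1\{\mathrm{price}_1(\hat u)\ge c\delta^2\}.$$

Since $\delta^2=\epsilon^2n^{-\gamma}$, the theorem follows. ∎

*4.5. Proof of Theorem 2.3.* We examine the terms of (4.10). The term $R$ is negligible. Replacing $L_b*\omega$ by $\omega$ in $V_0$ costs $O(b^r)=o(n^{-1/2})$.

If $d>4\beta-2$, Lemma 4.5(ii) gives $\sup_u|B(u)|=o_p(n^{-1/2})$. Otherwise $h^2\le b$, and by (4.4), uniformly in $u$,

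$$B(u)=\int\psi^0\,(L_b*\Delta-\Delta)+O_p(b^{\beta+1}),\qquad\psi^0=\omega I(\Delta>0).$$

The function $L_b*\Delta-\Delta$ is the divergence of the vector field $-b\int_0^1\!\int zL(z)\,\Delta(x-\theta bz)\,dz\,d\theta$. This field is $O(b^{\beta+1})$ because $r\ge\beta+1$. Since $\psi^0$ has bounded variation, integration by parts gives $\sup_u|B(u)|=O_p(b^{\beta+1})=o_p(n^{-1/2})$.

Next fix $u$, and apply (4.11) with $\psi_A(z)=J_A(u;L_b(\cdot-z))-\psi^0(z)$. The estimated and Bayes rules differ on a set of expected weighted measure $O(h^2)$, and $\int(L_b*\psi^0-\psi^0)^2=O(b)$. Thus $E\int\psi_{\{i\}}^2\le C(h^2+b)$. The second bound in (4.12) holds also for $\alpha=0$, by (4.7). Hence

$$E\Big[V(u)-\sum_iw_i\{\psi^0(Z_i)-E\psi^0(Z_i)\}\Big]^2\le\frac Cn\Big(h^2+b+\frac{h^4}b\Big)=o(n^{-1}).$$

Under (2.8), $\Lambda^{k+1}h^2b^{-1/2}\to0$, so Lemma 4.3 makes this approximation uniform in $u$. The first assertion follows, because $\hat e_0=(p/m)\sum_{i\le m}\omega(X_i)-\sum_iw_i\psi^0(Z_i)$.

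Finally, (4.7) with $\phi=\Delta$ shows that, on $\mathcal G_*$, deleting $Z_j$ changes $\mathrm{emperr}(u)$ by at most $Ch^6\int W^CI_j\,dv$. By the Efron–Stein inequality and (4.3), the variance of $\mathrm{emperr}(u)$ is $O(h^{d+7})=o(n^{-1})$. ∎

*4.6. Proof of Theorem 2.4.* (i) Let $u'$ be the limit of $\hat u$, and choose $u''$ with a different pair of kernels. By the normal limit in section 4.4, the event $\{|\xi(y,u')|>2,\ |\xi(y,u'')|<1\}$ has positive limiting probability. Since $|\nabla_u\xi|\le W=O_p(1)$, we have $\xi(y,\hat u)=\xi(y,u')+o_p(1)$. The result follows from (4.8).

(ii) We use the method of Lepski (1990). Fix a small $\eta>0$, and take $r\ge\max\{\bar\beta+1,(d+4)/\eta\}$. For the finitely many integers $l\ge0$ with $2+\eta-l\eta>0$, put

$$b_l=h^{2+\eta-l\eta},\qquad a_l=h^{-2-(k+2)\eta}(nb_l)^{-1/2}.$$

Select $\hat u=\hat u_{b_l}$ for the largest $l$ such that $|\hat u_{b_l}-\hat u_{b_j}|\le2a_j$ for all $j\le l$.

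Let $l_*$ be the largest $l$ with $b_l\le n^{-1/(2\beta+1)}$, or 0 if there is none. Then $b_{l_*}\ge h^\eta b_*$. The derivation of (4.14) for $d\ge2$ applies to each $b_l$, using Lemma 4.5(ii) for $l=0$ and Lemma 4.5(i) otherwise. With (4.9), it gives $|\hat u_{b_l}-\tilde u|=o_p(a_l)$ for every $l\le l_*$.

With probability tending to one the selected index is therefore at least $l_*$, and $|\hat u-\tilde u|\le3a_{l_*}$. By (4.9), the price is then at most $Ch^{-(2k+5)\eta}n^{-\gamma}$. Choose $\eta$ so that $(2k+5)\eta\le(d+4)\epsilon$. ∎

*4.7. Proof of Theorem 3.1.* The boxes of section 4.1 require only $\beta>1$. They show that $\int_{\mathcal B}\omega I(|\Delta|\le a)\le Cb^{d-1}a$ for every ball $\mathcal B$ of radius $b\le1$ and every $a>0$.

For a candidate $\mathcal R$ put $\phi=\omega\{I_{\mathcal R}-I(\Delta>0)\}$, so that $\mathcal E(\mathcal R)=-\int\phi\Delta=\int|\phi\Delta|$. Splitting according to whether $|\Delta|\le a$, and optimising over $a$, gives

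$$\Big(\int_{\mathcal B}|\phi|\Big)^2\le Cb^{d-1}\int_{\mathcal B}|\phi\Delta|.$$

The same argument on the whole support of $\omega$ gives $\int|\phi|\le C\mathcal E(\mathcal R)^{1/2}$. Integrating the displayed bound over the centre of $\mathcal B$ yields

$$\int(L_b*\phi)^2\le Cb^{-1}\mathcal E(\mathcal R).$$

Now $\widehat{\mathcal R}$ minimises $\widehat{\mathcal E}(\mathcal R)=-\sum_iw_i(L_b*\phi)(Z_i)$. As an estimator of $\mathcal E(\mathcal R)$, this has bias at most $Cb^\beta\mathcal E(\mathcal R)^{1/2}$, variance at most $C\mathcal E(\mathcal R)/(nb)$, and summands bounded by $C/n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ every candidate satisfies

$$|\widehat{\mathcal E}-\mathcal E|\le a_x\,\mathcal E^{1/2}+a_x^2,\qquad a_x=C\Big\{b^\beta+\Big(\frac{x+\log M}{nb}\Big)^{1/2}\Big\}.$$

Write $s_1=\mathcal E(\widehat{\mathcal R})^{1/2}$ and $s_0=\min_j\mathcal E(\mathcal R_j)^{1/2}$. On this event $s_1^2-s_0^2\le a_x(s_1+s_0)+2a_x^2$, whence $s_1-s_0\le2a_x$. Integrating over $x$ proves (3.1).

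For the converse we use Assouad's method. Let $\ell=\lfloor\log_2M\rfloor$. If $d\ge2$, choose $\ell$ disjoint cubes of side $c\ell^{-1/(d-1)}$ in a part of the base of one box where $\omega(x_v)\ge c$. The restriction on $M$ ensures that this side is at least $cb$. Let $\phi_1,\ldots,\phi_\ell$ be rescaled copies of a smooth bump, supported in these cubes and equal to 1 on their middle halves. If $d=1$ then $\ell=1$, and we take $\phi_1=1$.

For $\theta\in\{-1,1\}^\ell$ and $\delta=\epsilon b^\beta$, define

$$f_\theta=f_0+\frac\delta p\sum_{l=1}^\ell\theta_l\,\phi_l(v)\,\vartheta\Big(\frac{t-y(v)}b\Big).$$

For small $\epsilon$, all the pairs $(f_\theta,g_0)$ belong to $\mathcal N$. Take their Bayes rules as the candidates, with repetitions if necessary, so that the minimum regret is always zero.

The set $\mathcal D_l=\{\phi_l(v)=1,\ |t-y(v)|\le c\delta\}$ has measure at least $c\delta/\ell$. On it, $pf_\theta-qg_0$ has sign $\theta_l$ and absolute value at least $\delta/2$. If two values of $\theta$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $Cn\delta^2b/\ell\le C\epsilon^2$. So for small $\epsilon$ and uniformly random $\theta$, any method disagrees with the Bayes rule at each point of $\mathcal D_l$ with probability at least $\frac14$. Its average regret is at least $c\delta^2$, which is the required bound. ∎
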